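# The Exact Price of Over-Denoising in Classical Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kong, Qi and Qi proved that classical multidimensional scaling (cMDS) subtracts a matrix of rank at most two from the squared dissimilarities before fitting a Euclidean distance matrix (EDM). They argued that this correction is excessive when the errors are sparse. We determine its size. For $n$ points of maximal leverage $h$, and any error with at most $k$ nonzeros per row, the Frobenius norm of the correction lies between $(1-8kh)\sqrt{n/(8k)}$ and $\sqrt n/2$ times that of the error. Both leading constants are sharp, and no eigenvalue gap or bound on the outliers is needed. We also prove that, for every $n\ge4$, the worst ratio between the squared errors of cMDS and of the nearest EDM is exactly $\lfloor (n+1)^2/4\rfloor/n$. In any prescribed dimension $2\le r\le n-2$ the corresponding ratio is $n/2+O(1)$. The best method that keeps the cMDS eigenvectors has ratio $n/8+O(1)$. The nearest EDM, by contrast, reduces a sparse error to at most $\sqrt{8kh}$ times its size.

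**Index Terms**—Classical multidimensional scaling, Euclidean distance matrix, over-denoising, outliers, approximation ratio.

## I. INTRODUCTION

Classical multidimensional scaling (cMDS) turns pairwise dissimilarities into points with one eigendecomposition. It was developed by Torgerson [1] and Gower [2], and rests on Schoenberg's description of Euclidean distance matrices (EDMs) [3]. Its behaviour under small or random noise is well understood [4]–[6]. Outliers are a different matter, since one wrong entry can disturb the whole embedding [7]. The purpose of this paper is to measure that disturbance sharply.

Let $\Delta$ be the $n\times n$ matrix of squared dissimilarities and $\mathcal D^n$ the cone of EDMs. Kong, Qi and Qi [8, Thm. 3.1] proved that

$$\min_{D,Z}\ \|D+Z-\Delta\|^2\quad\text{s.t.}\quad D\in\mathcal D^n,\quad Z=\mathbf z\mathbf 1^T+\mathbf 1\mathbf z^T,\ \mathbf z\in\mathbb R^n \tag{1}$$

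has a unique solution $(D^{\rm mds},\hat Z)$, whose first component is the output of cMDS. They observed that $\hat Z$ is typically dense even when few entries of $\Delta$ are wrong, and called this *over-denoising*. Their theorem gives no bound on $\hat Z$ in either direction. It therefore leaves open whether the dense correction is ever negligible, and how much harm it can do.

The closest quantitative results are due to Tsang and Pereira [9] and to Sonthalia, Van Buskirk, Raichel and Gilbert [10]. Both express the error of cMDS through the discarded part of the spectrum, and both propose to repair cMDS by changing its eigenvalues. Combining the upper estimate in [9, Sect. 4] with [10, Prop. 1] bounds the squared error of cMDS by $(n+1)/2$ times the optimum. We know of no earlier result showing that a loss of this order occurs. Whether the eigenvectors should be kept is left open in [9]. The recent paper [11] proves that double centering is optimal for all unitarily invariant norms, but does not concern the fitted distances. Work on robust MDS, such as [7] and [12], develops replacements for cMDS.

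Our contributions are as follows.

- (i) We strengthen [8, Thm. 3.1] by two-sided bounds on $\hat Z$ with sharp leading constants. They show that cMDS amplifies *every* sufficiently sparse error on *every* configuration of small leverage; see Thm. 3.1.
- (ii) We find the exact worst-case ratio of cMDS to the nearest EDM for each $n\ge4$. We also treat prescribed dimensions and Euclidean inputs; see Thms. 4.1 and 4.2.
- (iii) We show that the best choice of eigenvalues improves the worst-case squared ratio only by a factor tending to two. Thus keeping the eigenvectors can be very costly, which answers the question in [9]; see Thm. 5.1. We also show that the convex sparse model of [8] passes from amplifying errors to contracting them as its parameter grows; see Thm. 5.2.

Sect. II gives the background. Sects. III, IV and V present the three groups of results, and Sect. VI concludes. The proofs are in the appendices.

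## II. BACKGROUND ON EDM AND cMDS

### A. Notation

The space $\mathcal S^n$ of symmetric matrices carries the trace inner product. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. The vector $\operatorname{diag}M$ is the diagonal of $M$, and $\operatorname{Diag}\mathbf x$ is the diagonal matrix with diagonal $\mathbf x$.

The projection of $M\in\mathcal S^n$ onto the positive semidefinite cone is $M_+$, and $|M|:=M_++(-M)_+$. Like any projection onto a closed convex set, $M\mapsto M_+$ is nonexpansive. A projector always means an orthogonal projector. Let $J:=I-\frac1n\mathbf 1\mathbf 1^T$. We call $M\in\mathcal S^n$ *hollow* if $\operatorname{diag}M=0$, and *centered* if $M\mathbf 1=0$.

The data matrix $\Delta$ is hollow with nonnegative entries. It is *metric* if the numbers $\sqrt{\Delta_{ij}}$ form a metric. Our inequalities do not use nonnegativity, but all our extremal examples satisfy it.

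### B. Euclidean Distance Matrices

For $M\in\mathcal S^n$ define

$$\mathcal H(M):=M-\tfrac12\big((\operatorname{diag}M)\mathbf 1^T+\mathbf 1(\operatorname{diag}M)^T\big). \tag{2}$$

This is the only hollow matrix $H$ with $JHJ=JMJ$. If $M$ is centered, the two terms in (2) are orthogonal. This gives the identity used in [9], [10] (see also [13]):

$$\|\mathcal H(M)\|^2=\Phi(M):=\|M\|^2+\tfrac n2\|\operatorname{diag}M\|^2+\tfrac12(\operatorname{tr}M)^2. \tag{3}$$

By [3], the EDMs are the matrices $D=-\mathcal H(G)$ with $G\succeq0$ centered. Here $G=-JDJ$ is twice the Gram matrix of the centered points, and its rank is the embedding dimension. In particular,

$$\langle\Omega,D\rangle\le0\quad\text{for all } D\in\mathcal D^n\text{ and all centered }\Omega\succeq0. \tag{4}$$

The *nearest EDM*, denoted $D^{\rm edm}$, is the projection of $\Delta$ onto $\mathcal D^n$.

### C. cMDS and Its Correction

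Put

$$A:=-J\Delta J,\qquad N:=(J\Delta J)_+,\qquad \mathbf d:=\operatorname{diag}N.$$

As in [8, Thm. 3.1], cMDS keeps all positive eigenvalues of $A$, so $D^{\rm mds}=-\mathcal H(A_+)$. Hence $\Delta-D^{\rm mds}=\mathcal H(N)$. Since $N$ is orthogonal to every $Z$ allowed in (1),

$$\Delta-D^{\rm mds}=N+\hat Z,\qquad \hat Z=\hat{\mathbf z}\mathbf 1^T+\mathbf 1\hat{\mathbf z}^T,\qquad \hat{\mathbf z}=-\tfrac12\mathbf d\le0. \tag{5}$$

Thus each nonzero entry of $\hat{\mathbf z}$ fills a whole row and column of $\hat Z$, and

$$\|\hat Z\|_1=n\operatorname{tr}N,\qquad \|\hat Z\|^2=\tfrac n2\|\mathbf d\|^2+\tfrac12(\operatorname{tr}N)^2. \tag{6}$$

Let $\Pi$ be the projector onto the range of $N$. For any $D\in\mathcal D^n$ and $E:=\Delta-D$, (4) gives

$$\langle N,E\rangle\ge\|N\|^2,\qquad\langle\Pi,E\rangle\ge\operatorname{tr}N. \tag{7}$$

Because $E$ is hollow, only the off-diagonal part of $N$ enters $\langle N,E\rangle$. Cauchy–Schwarz then gives

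$$\|N\|^4\le(\|N\|^2-\|\mathbf d\|^2)\,\|E\|^2. \tag{8}$$

## III. OVER-DENOISING OF SPARSE ERRORS

### A. Two-Sided Bounds on the Correction

Let $D$ be the EDM of the rows of $X\in\mathbb R^{n\times p}$. Let $P$ be the projector onto the span $V$ of $\mathbf 1$ and the columns of $X$. The *maximal leverage* of the configuration is

$$h:=\max_iP_{ii}.$$

It is unchanged by invertible affine maps of the points. Under the usual incoherence assumption with parameter $\nu$, as in [12], one has $h\le(\nu p+1)/n$.

We observe $\Delta=D+E$. An index is *faulty* if its row of $E$ is nonzero, and *clean* otherwise. Our main result is proved in Appendix A.

*Theorem 3.1:* Let $E\ne0$ be hollow with at most $k$ nonzero entries in each row.

(i) The correction in (1) satisfies

$$(1-4kh)\frac{n}{2k}\ \le\ \frac{\|\hat Z\|_1}{\|E\|_1}\ \le\ \frac n2, \tag{9}$$

$$(1-8kh)\sqrt{\frac{n}{8k}}\ \le\ \frac{\|\hat Z\|}{\|E\|}\ \le\ \frac{\sqrt n}{2}. \tag{10}$$

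(ii) We have

$$\big\|\hat{\mathbf z}+\tfrac14\operatorname{diag}|E|\big\|\le\sqrt{2kh}\,\|E\|.$$

If $kh<1/8$, the restriction of $\hat{\mathbf z}$ to the clean indices has norm at most $\frac{5kh}{1-8kh}\|\hat{\mathbf z}\|$.

(iii) If there are $m$ faulty indices, then $\operatorname{rank}N\ge m\big(\frac1{2k}-h\big)$. In particular, $\hat Z\neq0$ whenever $kh<1/2$.

The signs and sizes of the outliers are arbitrary. For fixed $\nu$ and $p$, the lower bounds remain positive when a small constant fraction of each row is wrong. By (5),

$$\|D^{\rm mds}-D\|\ge\|\hat Z\|-\|E\|.$$

So, as $kh\to0$, the output of cMDS is farther from the truth than its input by a factor of at least $(1-o(1))\sqrt{n/(8k)}$. Part (ii) shows that the vector $\hat{\mathbf z}$ is nevertheless informative, since almost all of its norm lies on the faulty points.

### B. Sharpness

*Example 3.2 (the constants):* Take the vertices of a regular $n$-gon, so that $h=3/n$. Fix $k$ and let $n\to\infty$.

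First let $E$ be the adjacency matrix of a complete bipartite graph $K_{k,k}$, padded with zeros. Then $\|E\|^2=\|E\|_1=2k^2$, and $\operatorname{diag}|E|$ is the indicator of the $2k$ faulty indices. By (7), $\operatorname{tr}N\le\operatorname{tr}E_+=k$. By Thm. 3.1(ii), $\|\mathbf d\|^2\to k/2$. In view of (6), both lower bounds are attained asymptotically.

Next let $n$ be even and let $E$ be the adjacency matrix of a perfect matching. Then $|E|=I$, $\|E\|^2=\|E\|_1=n$, and $\|\mathbf d-\frac12\mathbf 1\|=O(1)$. Both upper bounds are now attained asymptotically.

*Example 3.3 (the threshold):* On a line, place $k$ points at $1$, another $k$ at $-1$, and the rest at $0$. Then $kh=\frac12+\frac kn$. Replace the distances between the first two groups by zero. The result is the EDM of the folded configuration, so $\hat Z=0$. Hence the constant $1/2$ in part (iii) cannot be increased.

## IV. THE EXACT WORST CASE

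### A. All Positive Eigenvalues

We now allow arbitrary data and ask how much accuracy is lost through the free variable $Z$ in (1). The proof is in Appendix B.

*Theorem 4.1:* For every $n\ge4$ and every $\Delta$,

$$\|\Delta-D^{\rm mds}\|^2\le\frac1n\left\lfloor\frac{(n+1)^2}{4}\right\rfloor\|\Delta-D^{\rm edm}\|^2. \tag{11}$$

For every $n\ge4$, equality holds for some metric $\Delta\notin\mathcal D^n$.

For instance, the path metric of the 4-cycle has squared distances $1$ and $4$. cMDS returns a square with squared side $2$ and squared error $8$. The square with squared side $5/3$ has squared error $16/3$. The ratio $3/2$ is the constant in (11).

### B. Prescribed Dimension

In applications one often keeps only $r$ eigenvalues. Let $A_r$ retain the $r$ largest eigenvalues of $A_+$, with ties broken arbitrarily, and put $D_r^{\rm mds}:=-\mathcal H(A_r)$. Let $\sigma_r$ be the minimum of $\|\Delta-D\|^2$ over EDMs of embedding dimension at most $r$.

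The lower bounds of Thm. 3.1 do not apply to this variant, because truncation can discard an error completely. Its worst case, however, is about twice as large as that in (11). The proof is in Appendix C.

*Theorem 4.2:* Let $1\le r\le n-2$.

(i) Every $\Delta$ satisfies $\|\Delta-D_r^{\rm mds}\|^2\le\frac n2\sigma_r$. If $n\ge5$ and $r\ge2$, the factor $n/2$ cannot be replaced by any number below $(n-3)/2$.

(ii) If $\Delta\in\mathcal D^n$, so that cMDS is principal component analysis, then

$$\|\Delta-D_r^{\rm mds}\|^2\le\frac{n^2}{2(n-1)}\cdot\frac{r+1}{r+2}\,\sigma_r.$$

For each $r$, this factor is best possible for infinitely many $n$.

The upper bound in (i) is a small refinement of what follows from [9] and [10]. The main new content of (i) is the matching lower bound.

## V. TWO REMEDIES

### A. Changing the Eigenvalues

Let $D^{\rm eig}$ be nearest to $\Delta$ among the EDMs $D'$ for which $JD'J$ commutes with $A$. This class contains every output obtained by clipping, flipping, shifting or truncating the eigenvalues of $A$. In particular, it contains the embeddings proposed in [9] and [10].

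*Theorem 5.1:* For $n\ge4$ and every $\Delta$,

$$\|\Delta-D^{\rm eig}\|^2\le\frac{(n+2)^2}{8n}\|\Delta-D^{\rm edm}\|^2.$$

Conversely, there is a metric $\Delta\notin\mathcal D^n$, differing from an EDM in a single symmetric pair of entries, such that

$$\|\Delta-D^{\rm eig}\|^2\ge\Big(\frac n8-2\Big)\|\Delta-D^{\rm edm}\|^2.$$

The proof is in Appendix D. Thus any method with worst-case squared ratio $o(n)$ must change the eigenvectors.

### B. Penalizing the Correction

The convex sparse model of [8, Eq. (20)] is

$$\min_{D'\in\mathcal D^n,\ \mathbf z\in\mathbb R^n}\ \tfrac12\|D'+\mathbf z\mathbf 1^T+\mathbf 1\mathbf z^T-\Delta\|^2+\mu\|\mathbf z\|_1,\qquad\mu\ge0. \tag{12}$$

The sum $D'+\mathbf z\mathbf 1^T+\mathbf 1\mathbf z^T$ determines both $D'$ and $\mathbf z$, so (12) has a unique solution $(D_\mu,\mathbf z_\mu)$. Write $Z_\mu:=\mathbf z_\mu\mathbf 1^T+\mathbf 1\mathbf z_\mu^T$.

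*Theorem 5.2:* In the setting of Thm. 3.1, the following hold.

(i) For every $\mu\ge0$,

$$\|Z_\mu\|\ge\Big(1-\sqrt{8kh}-\frac{\mu\|E\|_1}{2\|E\|^2}\Big)\sqrt{\frac n{8k}}\,\|E\|.$$

(ii) If $\mu\ge2\|(\Delta-D^{\rm edm})\mathbf 1\|_\infty$, the solution is $(D^{\rm edm},0)$. Moreover,

$$\|D^{\rm edm}-D\|\le\sqrt{8kh}\,\|E\|.$$

The proof is in Appendix E. In [8], the nearest EDM is regarded as the end of the family (12) that does no denoising. It is also known to correct a single wrong entry exactly only in a degenerate case [14]. Part (ii) shows that it still removes most of every sparse error when $kh$ is small, without knowing the dimension.

## VI. CONCLUSION

The correction found in [8] is large for every sufficiently sparse error on a configuration of small leverage. Its worst effect on the squared fitting error is exactly the factor in (11), about $n/4$. Optimizing the eigenvalues lowers this only to about $n/8$, while projecting onto the EDM cone contracts sparse errors.

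Two gaps remain. The quantitative lower bounds in Thm. 3.1 require $kh<1/4$ or $kh<1/8$, whereas the correction is nonzero for all $kh<1/2$. We have also not determined the leading constant of Thm. 4.2(i) for $r=1$.

## APPENDIX A: PROOF OF THEOREM 3.1

Put $\varepsilon:=kh$, $Q:=I-P$ and $\mathcal T(M):=M-QMQ$. The map $\mathcal T$ is an orthogonal projection of $\mathcal S^n$. The matrix $G:=-JDJ\succeq0$ has its range in $V$, and $QJ=Q$. Hence

$$J\Delta J=JEJ-G,\qquad QEQ=Q(J\Delta J)Q\preceq QNQ. \tag{13}$$

Conditions on sparsity times incoherence, and estimates like those below, come from the theory of sparse plus low-rank decomposition [15]. Our test matrices are modelled on the matrices $Q(\operatorname{Diag}\mathbf y)Q$ of [16], where a coherence threshold $1/2$ appears for diagonal perturbations.

*Lemma A.1:*

- (a) $\|PE\|\le\sqrt\varepsilon\|E\|$, and $\|\operatorname{diag}(PM)\|\le\sqrt h\|PM\|$ for every square $M$.
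- (b) For $M\in\mathcal S^n$, we have $\|\mathcal T(M)\|\le\sqrt2\|PM\|$ and $\|\operatorname{diag}\mathcal T(M)\|\le\sqrt{2h}\|\mathcal T(M)\|$.
- (c) For $M\in\{E,N\}$, we have $\|\mathcal T(M)\|\le\sqrt{2\varepsilon}\|E\|$ and $\|\operatorname{diag}\mathcal T(M)\|\le2\varepsilon\|E\|/\sqrt k$. Also, $\|N-E_+\|\le2\sqrt{2\varepsilon}\|E\|$.

*Proof:* (a) A principal submatrix of $P$ of order at most $k$ has trace, and hence spectral norm, at most $kh$. Apply this to each column of $E$. The second claim follows from $(PM)_{ii}=\langle P\mathbf e_i,PM\mathbf e_i\rangle$.

(b) We have

$$\|\mathcal T(M)\|^2=\|PMP\|^2+2\|PMQ\|^2\le2\|PM\|^2.$$

Moreover, $\mathcal T(M)$ has the same diagonal as $PMP+2PMQ$, whose squared norm is at most $2\|\mathcal T(M)\|^2$. Now use (a).

(c) The case $M=E$ follows from (a) and (b). Let $N_0:=(QEQ)_+$. Since $QEQ$ and $G$ have orthogonal ranges, $N_0=(QEQ-G)_+$. Nonexpansiveness gives

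$$\|N-N_0\|\le\|J\mathcal T(E)J\|\le\|\mathcal T(E)\|,\qquad\|N_0-E_+\|\le\|\mathcal T(E)\|.$$

As $\mathcal T(N)=\mathcal T(N-N_0)$, the remaining claims follow. ∎

*Proof of Thm. 3.1:* (i) We begin with the upper bounds. The matrix $\Pi-\frac12I$ has spectral norm $\frac12$, so its entries lie in $[-\frac12,\frac12]$. By (7),

$$\operatorname{tr}N\le\langle\Pi-\tfrac12I,E\rangle\le\tfrac12\|E\|_1.$$

With $b:=(\|N\|^2-\|\mathbf d\|^2)^{1/2}$, (8) gives $\|\mathbf d\|^2\le b\|E\|-b^2\le\|E\|^2/4$. Both upper bounds follow from (6) and $(\operatorname{tr}N)^2\le n\|\mathbf d\|^2$.

For the lower bound in (9), let $S$ be the entrywise sign matrix of $E$. Its spectral norm is at most $k$, so $\Omega:=\frac12Q(I+S/k)Q$ satisfies $0\preceq\Omega\preceq I$. For $i\ne j$,

$$2\Omega_{ij}-\frac{S_{ij}}k=-P_{ij}-\frac{(PS)_{ij}}k-\frac{(SP)_{ij}}k+\frac{(PSP)_{ij}}k.$$

Each term on the right has absolute value at most $h$. By (13),

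$$\operatorname{tr}N\ge\langle\Omega,N\rangle\ge\langle\Omega,E\rangle\ge\frac{1-4\varepsilon}{2k}\|E\|_1.$$

For the lower bound in (10), define $\rho_i:=\sum_j|E_{ij}|$ and $L:=\operatorname{Diag}\boldsymbol\rho+E$. Diagonal dominance and Cauchy–Schwarz give

$$0\preceq L\preceq2\operatorname{Diag}\boldsymbol\rho,\qquad\|\boldsymbol\rho\|\le\sqrt k\|E\|,\qquad\langle L,E\rangle=\|E\|^2. \tag{14}$$

By Lemma A.1(c),

$$\langle L,QEQ\rangle=\|E\|^2-\|\mathcal T(E)\|^2-\langle\boldsymbol\rho,\operatorname{diag}\mathcal T(E)\rangle\ge(1-4\varepsilon)\|E\|^2,$$

$$\langle L,QNQ\rangle\le2\langle\boldsymbol\rho,\mathbf d-\operatorname{diag}\mathcal T(N)\rangle\le2\sqrt k\|E\|\|\mathbf d\|+4\varepsilon\|E\|^2.$$

Since $\langle L,QEQ\rangle\le\langle L,QNQ\rangle$ by (13), we obtain

$$\|\mathbf d\|\ge\frac{1-8\varepsilon}{2\sqrt k}\|E\|. \tag{15}$$

Now apply (6).

(ii) As $E$ is hollow, $\operatorname{diag}E_+=\frac12\operatorname{diag}|E|$. The first claim follows from (5) and Lemma A.1(c).

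For the second, $N=J\Delta J\,\Pi$ gives $QN=QE\Pi$, so $N-E\Pi=P(N-E\Pi)$. At a clean index, $(E\Pi)_{ii}=0$. Since $\|PN\|\le\|\mathcal T(N)\|$, the clean part of $\mathbf d$ has norm at most

$$\sqrt h\,(\|PN\|+\|PE\|)\le(1+\sqrt2)\,\varepsilon\|E\|/\sqrt k.$$

Compare this with (15) and use $2(1+\sqrt2)<5$.

(iii) Call $i,j$ adjacent if $E_{ij}\ne0$, and let $F$ be the set of faulty indices. Choose pairs $(u_t,v_t)$ greedily. At step $t$, take $u_t\in F$ adjacent to no index already chosen, and let $v_t$ be a neighbour of $u_t$. All chosen indices are distinct. Each step excludes at most $2k$ candidates, so we obtain $q\ge m/(2k)$ pairs.

The principal submatrix of $E$ on $u_1,\dots,u_q,v_1,\dots,v_q$ has the form

$$\begin{pmatrix}0&T\\T^T&*\end{pmatrix},$$

where $T$ is triangular with nonzero diagonal. It is nonsingular and has a zero block of order $q$, so it has $q$ positive eigenvalues. Thus $E$ is positive definite on a subspace $W\subseteq\mathbb R^F$ of dimension $q$.

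Let $U$ consist of the restrictions to $F$ of the vectors in $V^\perp$. Its orthogonal complement in $\mathbb R^F$ is $V\cap\mathbb R^F$. The projector onto this intersection is supported on $F$ and is dominated by $P$, so its rank is at most $mh$. Hence $\dim(W\cap U)\ge q-mh$.

Lift $W\cap U$ to a subspace of $V^\perp$ of the same dimension. Every nonzero $\mathbf x$ in it satisfies $\mathbf x^TJ\Delta J\mathbf x=\mathbf x^TE\mathbf x>0$. Therefore $\operatorname{rank}N\ge q-mh$. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

*Upper bound.* We may assume $N\neq0$ and scale so that $\|N\|=1$. Let $E:=\Delta-D^{\rm edm}$ and put

$$x:=(\operatorname{tr}N)^2,\qquad\eta:=n\|\mathbf d\|^2-x\ge0,\qquad a:=1+x+\eta/2,\qquad b:=n-x-\eta.$$

By (3), $\|\Delta-D^{\rm mds}\|^2=a$. By (8), $b>0$ and $\|E\|^2\ge n/b$. Since $a+b\le n+1$,

$$\frac a{\|E\|^2}\le\frac{ab}n\le\frac{(n+1)^2}{4n}. \tag{16}$$

This holds for every $n$ and proves (11) for odd $n$.

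Let $n=2m$ with $m\ge2$. We must show that $a/\|E\|^2\le(m+1)/2$. Direct calculation gives

$$(m+1)a+mb=2m(m+1)+x-(m-1)-\tfrac{m-1}2\eta,$$

$$ma+(m+1)b=2m(m+1)+m-x-\tfrac{m+2}2\eta.$$

If either expression is at most $2m(m+1)$, the arithmetic–geometric mean inequality yields $ab\le m(m+1)$, and (16) finishes the proof. Otherwise,

$$x>m-1,\qquad x+\tfrac{m+2}2\eta<m. \tag{17}$$

Then $\operatorname{rank}N\ge x>m-1$, so $I-\Pi$ has rank at most $m$. By (7) and $\operatorname{tr}E=0$,

$$\|\Pi E\Pi\|\ge1,\qquad\operatorname{tr}\big((I-\Pi)E(I-\Pi)\big)\le-\sqrt x.$$

It follows that $\|E\|^2\ge1+x/m$. Finally, the inequality $a/(1+x/m)\le(m+1)/2$ is equivalent to $x+\frac m{m-1}\eta\le m$. This follows from (17), because $\frac m{m-1}\le\frac{m+2}2$.

*Equality.* Let $q:=\lfloor(n-1)/2\rfloor$. We need unit vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^q$ with

$$\sum_i\mathbf y_i=0,\qquad\sum_i\mathbf y_i\mathbf y_i^T=\frac nqI.$$

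These are spherical 2-designs, whose existence is known [17]. We give a direct construction, allowing repeated points.

If $n=2q+2$, take each vertex of a regular simplex twice. If $n=2q+1$, let $\mathbf u_1,\dots,\mathbf u_q$ be the unit vertices of a centered regular simplex in $\mathbb R^{q-1}$. Take $(1,\mathbf 0)$ and the $2q$ vectors

$$\Big(\alpha_\pm,\sqrt{1-\alpha_\pm^2}\,\mathbf u_j\Big),\qquad\alpha_\pm:=\frac{-1\pm\sqrt n}{2q}.$$

Here $1+q(\alpha_++\alpha_-)=0$ and $1+q(\alpha_+^2+\alpha_-^2)=n/q$. The off-diagonal blocks of $\sum_i\mathbf y_i\mathbf y_i^T$ vanish. The remaining block is a multiple of the identity, and its trace forces the multiple to be $n/q$.

Thus $Y:=\frac qn(\mathbf y_i^T\mathbf y_j)_{i,j}$ is a centered projector of rank $q$ with constant diagonal $q/n$. For $t>0$, set

$$E:=Y-\tfrac qnI,\qquad\Delta:=-t\,\mathcal H(J-Y)+E.$$

Then $\Delta-E$ is an EDM and $N=(1-q/n)Y$. Therefore

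$$\frac{\|\Delta-D^{\rm mds}\|^2}{\|\Delta-D^{\rm edm}\|^2}\ge\frac{\Phi(N)}{\|E\|^2}=\frac{(1-q/n)^2q(q+1)}{q(1-q/n)}=\frac{(q+1)(n-q)}n,$$

which is the constant in (11).

The points with Gram matrix $J-Y$ lie on a sphere. They are distinct, because their squared distances are at least $2-4q/n>0$. All their triangle inequalities are therefore strict, so $\Delta$ is metric for large $t$. ∎

## APPENDIX C: PROOF OF THEOREM 4.2

*Upper bounds.* Let $R:=A-A_r$ and $\tau:=\operatorname{tr}R$, so that the squared error is $\Phi(R)$. Write $R=R_0+\frac\tau{n-1}J$ and $\mathbf y:=\operatorname{diag}R_0$. Then $\mathbf y\perp\mathbf 1$, and

$$\|\mathbf y\|^2=\langle R_0,J(\operatorname{Diag}\mathbf y)J\rangle,\qquad\|J(\operatorname{Diag}\mathbf y)J\|^2=(1-2/n)\|\mathbf y\|^2.$$

Hence $\|\mathbf y\|^2\le(1-2/n)\|R_0\|^2$, which gives

$$\Phi(R)=\|R_0\|^2+\frac n2\|\mathbf y\|^2+\frac{n\tau^2}{n-1}\le\frac n2\Big(\|R\|^2+\frac{\tau^2}{n-1}\Big). \tag{18}$$

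If $A$ has fewer than $r$ positive eigenvalues, then $D_r^{\rm mds}=D^{\rm mds}$. In that case the bound in (i) follows from (16), since $n\ge3$, and the bound in (ii) is trivial. Otherwise we use

$$\sigma_r\ge\|R\|^2+\frac{\tau^2}{r+1}. \tag{19}$$

This is due to [10, Prop. 1], and we include the short argument. Let $G\succeq0$ be centered with rank at most $r$. Order eigenvalues decreasingly and put $c_i:=\lambda_i(A)-\lambda_i(G)$ for $i\le r$. By (3), the Hoffman–Wielandt inequality [18] and Cauchy–Schwarz,

$$\begin{aligned}\Phi(A-G)&\ge\|A-G\|^2+(\operatorname{tr}(A-G))^2\\&\ge\|R\|^2+\sum_i c_i^2+\Big(\tau+\sum_i c_i\Big)^2\ge\|R\|^2+\frac{\tau^2}{r+1}.\end{aligned}$$

As $r+1\le n-1$, the quotient of the right sides of (18) and (19) is nonincreasing in $\tau^2/\|R\|^2$. Its value at $0$ gives (i). If $\Delta\in\mathcal D^n$, then $R\succeq0$ and $\tau^2\ge\|R\|^2$. Its value at $1$ gives (ii).

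*Sharpness in (i).* Let $s$ be the largest even integer not exceeding $n$. Let $\mathbf v\perp\mathbf 1$ be a unit vector with entries $\pm s^{-1/2}$ in its last $s$ positions. Put

$$E:=\operatorname{Diag}(v_1^2,\dots,v_n^2)-\mathbf v\mathbf v^T,\qquad\theta:=\|E\|^2=1-1/s.$$

Let $\mathbf w$ be the normalized projection of $\mathbf e_1$ onto $\{\mathbf 1,\mathbf v\}^\perp$. Let $U$ be the projector onto $\{\mathbf 1,\mathbf v,\mathbf w\}^\perp$, so that $U\mathbf e_1=0$. The diagonal matrix in the definition of $E$ is either $I/s$ or $(I-\mathbf e_1\mathbf e_1^T)/s$. In both cases,

$$-JEJ=\theta\mathbf v\mathbf v^T-\beta\mathbf w\mathbf w^T-U/s\quad\text{for some }\beta\ge0.$$

For $n\ge5$, each sign occurs at least twice among $v_2,\dots,v_n$. Hence no $\mathbf e_i-\mathbf e_j$ with $i\neq j$ lies in the span of $\mathbf 1,\mathbf v,\mathbf e_1$. So the range of $U$ contains a vector with distinct entries. Choose a projector $U_0\preceq U$ of rank $r-1$ whose range contains that vector.

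For $0<\theta'<\theta$, define

$$\Delta:=-\mathcal H\big((\theta'+\beta)\mathbf w\mathbf w^T+tU_0\big)+E.$$

Then $\sigma_r\le\theta$. For large $t$, the off-diagonal entries of $\Delta$ are positive, and $A_r$ retains $\mathbf v$ and the range of $U_0$. Thus

$$R=\theta'\mathbf w\mathbf w^T-(U-U_0)/s,\qquad\Phi(R)\ge\theta'^2\big(1+\tfrac n2w_1^4\big).$$

Letting $\theta'\to\theta$ shows that the best factor is at least $\theta(1+\frac n2w_1^4)$. For even $n$, $w_1^2=1-2/n$, and this quantity equals $\frac{n-3}2+\frac3n-\frac2{n^2}$. For odd $n$, $w_1^2=1-1/n$, and it is at least $\frac{n-2}2$.

*Sharpness in (ii).* Choose positive integers $m_1=1,m_2,\dots,m_{r+1}$, and let $m_{r+2}$ be their sum. Partition $n:=\sum_jm_j^2$ indices into classes of sizes $m_j^2$, the first class being $\{1\}$. Let $Y$ be the projector onto the vectors orthogonal to $\mathbf 1$ that are constant on each class. It has rank $r+1$.

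Its range contains $\mathbf w:=J\mathbf e_1/\|J\mathbf e_1\|$. It also contains the unit vector $\mathbf u$ with entries $\pm1/(m_j\sqrt{r+2})$ on class $j$, the minus sign being used only on the last class.

Take $\Delta:=-\mathcal H(Y-\delta\mathbf w\mathbf w^T)$ and let $\delta\downarrow0$. The squared error of $D_r^{\rm mds}$ tends to

$$\Phi(\mathbf w\mathbf w^T)=\frac{n^2}{2(n-1)}.$$

The competitor $G:=\frac{r+2}{r+1}(Y-\mathbf u\mathbf u^T)$ has rank $r$. The matrix $Y-G$ has constant diagonal. Its nonzero eigenvalues are $1$, once, and $-1/(r+1)$, repeated $r$ times. Hence

$$\limsup_{\delta\downarrow0}\sigma_r\le\Phi(Y-G)=\frac{r+2}{r+1}.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 5.1

*Upper bound.* We analyse the eigenvalue shift proposed in [9] and [10]. The function $c\mapsto\operatorname{tr}(J\Delta J+cJ)_+-nc$ is continuous, is nonnegative at $0$, and tends to $-\infty$ as $c\to\infty$. Choose a zero $c\ge0$ and set

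$$\Omega:=(J\Delta J+cJ)_+,\qquad M:=\Omega-cI,\qquad D':=-\mathcal H\big((A-cJ)_+\big).$$

Then $JD'J$ commutes with $A$, and $\Delta-D'=\mathcal H(M)$. Since $\operatorname{tr}M=0$ and $M\mathbf 1=-c\mathbf 1$, the two terms in (2) are orthogonal. Thus

$$\|\Delta-D'\|^2=\|M\|^2+\tfrac n2\|\operatorname{diag}M\|^2.$$

For $E:=\Delta-D^{\rm edm}$, (4) gives

$$\langle M,E\rangle=\langle\Omega,E\rangle\ge\langle\Omega,\Delta\rangle=\|\Omega\|^2-nc^2=\|M\|^2.$$

We may assume $M\ne0$ and put $s:=\|\operatorname{diag}M\|^2/\|M\|^2$. As in (8), $\|M\|^2\le(1-s)\|E\|^2$. The squared ratio is therefore at most

$$(1+ns/2)(1-s)\le\frac{(n+2)^2}{8n}.$$

*Lower bound.* Put

$$E:=\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T,\quad\theta:=1-\tfrac2n,\quad\mathbf u:=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2},\quad\mathbf v_0:=\frac{J(\mathbf e_1+\mathbf e_2)}{\sqrt{2\theta}}.$$

Then $JEJ=\theta\mathbf v_0\mathbf v_0^T-\mathbf u\mathbf u^T$. The space $W:=\{\mathbf 1,\mathbf v_0\}^\perp$ contains $\mathbf u$. Choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_{n-2}$ of $W$ with $\langle\mathbf v_j,\mathbf u\rangle^2=1/(n-2)$. The first two entries of each such vector are opposite, so both have square $1/(2(n-2))$.

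For $t>0$, let

$$G:=\sum_{j=1}^{n-2}(t+j)\mathbf v_j\mathbf v_j^T-\mathbf u\mathbf u^T\succeq0,\qquad\Delta:=-\mathcal H(G)+E.$$

Then $\|\Delta-D^{\rm edm}\|^2\le2$. As $t\to\infty$, $G/t$ tends to the projector onto $W$. That projector is the Gram matrix of an antipodal pair together with a centered regular simplex in the orthogonal complement. No three of these points are collinear, so $\Delta$ is metric for large $t$.

The matrix

$$A=\sum_{j=1}^{n-2}(t+j)\mathbf v_j\mathbf v_j^T-\theta\mathbf v_0\mathbf v_0^T$$

has simple eigenvalues, one of them negative. Hence

$$M:=J(\Delta-D^{\rm eig})J=\sum_{j=0}^{n-2}c_j\mathbf v_j\mathbf v_j^T\quad\text{with }c_0\ge\theta.$$

With $\tau:=\operatorname{tr}M$ and $a:=\theta-\frac1{n-2}$, we get $M_{11}=M_{22}=\frac12\big(ac_0+\frac\tau{n-2}\big)$. By (3) and Cauchy–Schwarz,

$$\Phi(M)\ge\frac n4\Big(ac_0+\frac\tau{n-2}\Big)^2+\frac{\tau^2}2\ge\frac{a^2\theta^2}{4/n+2/(n-2)^2}.$$

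Since $\theta\ge1/2$, it follows that

$$\frac{\Phi(M)}2\ge\frac n8\Big(1-\frac8n-\frac2{n-2}-\frac n{2(n-2)^2}\Big)=\frac n8-1-\frac1{4\theta}-\frac1{16\theta^2}\ge\frac n8-2.\qquad∎$$

## APPENDIX E: PROOF OF THEOREM 5.2

We keep the notation of Appendix A, but now put $\Omega:=QLQ$. This matrix is centered and positive semidefinite, and $\langle\Omega,D\rangle=0$. By Lemma A.1 and (14),

$$\|L-\Omega\|\le\sqrt2\big(\sqrt h\|\boldsymbol\rho\|+\|PE\|\big)\le\sqrt{8\varepsilon}\|E\|. \tag{20}$$

(i) Let $M:=\Delta-D_\mu-Z_\mu$ and $\mathbf y:=M\mathbf 1$. The optimality conditions for (12) are

$$\langle M,D'\rangle\le0=\langle M,D_\mu\rangle\quad\forall D'\in\mathcal D^n,\qquad2\mathbf y\in\mu\,\partial\|\mathbf z_\mu\|_1. \tag{21}$$

Testing with $D'_{ij}=(x_i-x_j)^2$ shows that $M-\operatorname{Diag}\mathbf y\succeq0$. Also, $\|\mathbf y\|_\infty\le\mu/2$ and $\operatorname{diag}M=-2\mathbf z_\mu$. Using (14),

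$$\langle L,M\rangle\le2\langle\boldsymbol\rho,-2\mathbf z_\mu-\mathbf y\rangle+\langle\boldsymbol\rho,\mathbf y\rangle\le4\sqrt k\|E\|\|\mathbf z_\mu\|+\frac\mu2\|E\|_1.$$

Next, $E-M=D_\mu+Z_\mu-D$. By (21), $\langle M,E-M\rangle\ge0$, and hence $\|E-M\|\le\|E\|$. By (4), $\langle\Omega,E-M\rangle\le0$. Therefore (20) gives

$$\|E\|^2-\langle L,M\rangle=\langle L,E-M\rangle\le\langle L-\Omega,E-M\rangle\le\sqrt{8\varepsilon}\|E\|^2.$$

Combine the last two displays with $\|Z_\mu\|\ge\sqrt{2n}\|\mathbf z_\mu\|$.

(ii) For the stated values of $\mu$, the pair $(D^{\rm edm},0)$ satisfies (21) and is therefore the solution.

Let $\Omega^\circ$ be the off-diagonal part of $\Omega$. By (4), $\langle\Omega^\circ,D'-D\rangle\le0$ for all $D'\in\mathcal D^n$. Hence $D+\Omega^\circ$ projects onto $D$, whereas $D+E$ projects onto $D^{\rm edm}$. The matrix $E-\Omega^\circ$ is the off-diagonal part of $L-\Omega$. Nonexpansiveness and (20) give

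$$\|D^{\rm edm}-D\|\le\|E-\Omega^\circ\|\le\sqrt{8kh}\,\|E\|.\qquad∎$$
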